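\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Interpreting Edge Differential Privacy by Flipping One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little does it take to prove that edge differential privacy (DP) hides an edge? Hehir, Niu, and Slavkovi\'c showed that $\eps$--edge DP is equivalent to $\eps$--Pufferfish privacy of single edges over all independent-edge distributions. We read both directions off one identity, obtained by flipping the edge in question. The same flip proves their extension to dependent edges in one line, and it gives their result for exponential random graph models with a sharper explicit bound. The underlying ideas, averaging and two-point distributions, are known, so the gain over the shortest earlier arguments is one of organization. We also show that the equivalence holds for a family of distributions only if the family has the two properties that the proof uses, up to limits.
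\end{abstract}

\section{Introduction}

Edge differential privacy compares the outputs of a mechanism on two fixed networks that differ in one edge. An adversary who wants to learn about that edge faces a different comparison, between a random network conditioned to contain it and a random network conditioned to omit it. The main theorem of \citet[Theorem~9]{hehir} says that the two comparisons define the same class of mechanisms when the adversary may use any distribution with independent edges. Their Lemma~10 and Corollary~11 bound the additional loss under dependence and under exponential random graph models (ERGMs).

This note proves all three results from the definitions, with no added hypotheses and no loss in the constants. The proof of the main theorem exhibits a function $d$ on graphs such that edge DP is a bound on the values of $d$, while Pufferfish privacy is the same bound on certain averages of $d$. The values are among the averages, so the two conditions agree.

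\textbf{Related Work.} That DP limits inference about one record under a product distribution is an early observation. \citet{ghosh} attribute it to Dwork and McSherry; see also \citet{kasiviswanathan} and, for hypothesis tests, \citet[Theorem~2.4]{wasserman}. The equivalence for tabular data is in \citet[Theorem~6.1]{kifer}, whose proof \citet{hehir} adapt to networks, and a version appears in \citet{tschantz}. Additive corrections for dependence go back at least to the max-influence of \citet{song}, which \citet[Theorem~6]{bai} extend to general DP mechanisms.

The shortest earlier proof that we know of combines two sources. For the forward direction, \citet[Section~2]{ghosh} average the DP inequality over the other records. For the converse, \citet{hehir} use a distribution supported on two neighboring graphs. Both ideas are used here. What we remove is the separate treatment of the two directions, and of the two orderings of the secrets within each direction. This is a substantial saving over the proof of \citet{hehir} and a modest one over the combined proof. We have not found a proof resting on different ideas, and we do not improve on Ghosh and Kleinberg's one-sentence argument for the forward direction alone.

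\textbf{Outline.} Section~\ref{sec:review} gives the definitions, and Section~\ref{sec:ind} gives the main theorem. Section~\ref{sec:other} treats dependent edges and ERGMs, then determines the families of distributions for which the equivalence holds. Section~\ref{sec:discussion} discusses approximate DP and an open question. Complete proofs are in Appendix~\ref{sec:proofs}.

\textbf{Notation.} Let $\I$ be the set of valid edges on $n$ vertices, directed or undirected. We identify a graph with its edge set and write $\G_n$ for the set of all subsets of $\I$. Fixed graphs are written $g, h$, and $G$ is a random graph. For $a \in \I$, the graphs $g \cup a$ and $g \setminus a$ have $a$ added and removed, respectively. The \emph{flip} $g^a = g \,\triangle\, \{a\}$ reverses the state of $a$. The two \emph{secrets about $a$} are $\sigma_a$, the statement that $a \in G$, and its negation $\lnot\sigma_a$.

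\section{Review of Edge DP and Pufferfish}
\label{sec:review}

Throughout, $\eps > 0$ and $\M$ is a randomized algorithm on $\G_n$ whose internal randomness is independent of its input.

\begin{definition}[Edge DP, \citealp{dwork,hay}]
\label{def:dp}
$\M$ is \textbf{$\eps$--edge DP} if, for every graph $g$, edge $a \in \I$, and measurable set of outputs $R$,
\[
\Pr(\M(g) \in R) \le e^\eps\, \Pr(\M(g^a) \in R).
\]
\end{definition}

\begin{definition}[Pufferfish with edge secrets, \citealp{kifer,hehir}]
\label{def:puffer}
Let $\Theta$ be a set of distributions on $\G_n$. $\M$ is \textbf{$\eps$--Pufferfish$(\Theta)$} if, for every $\Pr_\theta \in \Theta$, every secret $s$ about an edge with $0 < \Pr_\theta(s) < 1$, and every measurable $R$,
\[
\Pr_\theta(\M(G) \in R \mid s) \le e^\eps\, \Pr_\theta(\M(G) \in R \mid \lnot s).
\]
\end{definition}

Whenever we condition on a secret $s$, it is understood that $0 < \Pr_\theta(s) < 1$.

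\begin{remark}
\citet{hehir} state Definition~\ref{def:puffer} for single outputs. The two forms agree, since one may sum over $R$ or take $R$ to be a singleton. For continuous outputs, the inequality for all $R$ is likewise equivalent to the inequality between densities almost everywhere.
\end{remark}

\section{The Case of Independent Edges}
\label{sec:ind}

Let $\Theta_{ind}$ consist of all distributions on $\G_n$ with independent edges. As in \citet{hehir}, the edge probabilities may differ and may equal $0$ or $1$.

\begin{theorem}[{\citealp[Theorem~9]{hehir}}]
\label{thm:main}
$\M$ is $\eps$--edge DP if and only if it is $\eps$--Pufferfish$(\Theta_{ind})$.
\end{theorem}

The proof is on page~\pageref{pf:main}. Under independence, conditioning on $\lnot s$ has the same effect as conditioning on $s$ and then flipping the edge. Both sides of the Pufferfish inequality can therefore be written under one conditional expectation, and what appears inside that expectation is the DP inequality.

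\section{Other Distributions through the Same Flip}
\label{sec:other}

When edges are dependent, the flip need not carry one conditional distribution exactly onto the other. If it does so up to a bounded factor, that factor is the only additional cost.

\begin{lemma}[{\citealp[Lemma~10]{hehir}}]
\label{lem:dep}
Let $\alpha \in [0,\infty)$. Suppose that for all $\Pr_\theta \in \Theta$, $g \in \G_n$, $a \in \I$, and secrets $s$ about $a$,
\begin{equation}
\label{eq:alpha}
\Pr_\theta(G = g \mid s) \le e^\alpha\, \Pr_\theta(G = g^a \mid \lnot s).
\end{equation}
Then every $\eps$--edge DP mechanism is $(\eps+\alpha)$--Pufferfish$(\Theta)$.
\end{lemma}

The proof is on page~\pageref{pf:dep}. Both sides of Eq.~\ref{eq:alpha} vanish unless $g$ satisfies $s$. The choices $s = \sigma_a$ and $s = \lnot\sigma_a$ thus give exactly the two inequalities assumed in the original lemma.

\subsection{Application to Exponential Random Graph Models}

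An ERGM has $\Pr_\theta(G = g) \propto \exp(\beta_\theta^T u_\theta(g))$ for a parameter vector $\beta_\theta$ and a vector of statistics $u_\theta$. For an edge $a$, write
\[
\lambda_{\theta,a}(g) = \beta_\theta^T \big( u_\theta(g \cup a) - u_\theta(g \setminus a) \big),
\qquad
\ell_{\theta,a} = \log \frac{\Pr_\theta(\sigma_a)}{\Pr_\theta(\lnot\sigma_a)}
\]
for its weighted change statistic and its marginal log-odds.

\begin{corollary}
\label{cor:ergm}
If $\Theta$ is a family of ERGMs, then every $\eps$--edge DP mechanism is $(\eps+\alpha)$--Pufferfish$(\Theta)$, where
\[
\alpha = \sup_{\theta,a,g} |\lambda_{\theta,a}(g) - \ell_{\theta,a}|
\;\le\; \sup_{\theta,a} \Big( \max_g \lambda_{\theta,a}(g) - \min_g \lambda_{\theta,a}(g) \Big)
\;\le\; 2 \sup_{\theta,a,g} |\lambda_{\theta,a}(g)| .
\]
\end{corollary}

The proof is on page~\pageref{pf:ergm}. The guarantee is vacuous if $\alpha = \infty$. The formula for $\alpha$ and the final bound are Corollary~11 of \citet{hehir}. The middle bound is a by-product of the shorter proof. Like the final bound, it requires no marginal probabilities, but it is unaffected by the density parameter and vanishes when edges are independent.

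\begin{example}
Take a directed ERGM whose statistics count edges and mutual pairs, with parameters $\beta_1$ and $\beta_2$. Then $\lambda_{\theta,a}$ takes the values $\beta_1$ and $\beta_1 + \beta_2$, so the middle bound is $|\beta_2|$. In the sparse regime $\beta_1 = -\log n$, the final bound is at least $2 \log n$.
\end{example}

\subsection{Limits of the Equivalence}

The proof of Theorem~\ref{thm:main} uses two facts about $\Theta_{ind}$: each edge is independent of the rest, and all of the probability can be placed on a pair of neighboring graphs. The next result, which is not needed for those above, shows that neither fact can be dropped.

\begin{proposition}
\label{prop:exact}
Let $\Theta$ be any set of distributions on $\G_n$. The $\eps$--edge DP mechanisms are exactly the $\eps$--Pufferfish$(\Theta)$ mechanisms if and only if
\begin{enumerate}
\item[(i)] $\Theta \subseteq \Theta_{ind}$, and
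\item[(ii)] for all $g$ and $a$, with the convention $\sup \emptyset = 0$,
\[
\sup \big\{ \Pr_\theta(G \in \{g, g^a\}) : \Pr_\theta \in \Theta,\ 0 < \Pr_\theta(\sigma_a) < 1 \big\} = 1 .
\]
\end{enumerate}
\end{proposition}

The proof is on page~\pageref{pf:exact}. The need for independence is known for tabular data \citep[Section~6]{kifer}. \citet[Section~4]{bai} informally discuss a requirement resembling (ii) in connection with composition.

\section{Discussion and Open Questions}
\label{sec:discussion}

The flip replaces several separate calculations in \citet{hehir}. In the main theorem, it replaces the product formulas, the chain of sums, and the matching of supports. In the lemma, it removes the double counting. In the corollary, a comparison of two probability vectors takes the place of Bayes' theorem and of a separate estimate of the marginal odds.

\textbf{Approximate DP.} \citet{hehir} ask for versions of their results under approximate DP. For $(\eps,\delta)$--DP, the proofs here carry over directly. Add $\delta$ to the right sides of Definitions~\ref{def:dp} and~\ref{def:puffer}, as in \citet{nuradha}. Theorem~\ref{thm:main} then holds with the same $(\eps,\delta)$ on both sides: replace ``at most $0$'' with ``at most $\delta$'' in its proof. Lemma~\ref{lem:dep} and Corollary~\ref{cor:ergm} give $(\eps+\alpha,\delta)$, because the added $\delta$ is averaged against the weights $\Pr_\theta(G = g \mid s)$, which sum to one.

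\textbf{Sharp Constants.} The bound $\eps + \alpha$ can be loose. Any two graphs are at most $|\I|$ flips apart, so $|\I|\,\eps$ is always a valid Pufferfish parameter, and it tends to zero with $\eps$. \citet[Theorem~3.4]{ghosh} find the best parameter for positively affiliated distributions. We do not know a comparable formula for general ERGMs.

\appendix

\section{Proofs}
\label{sec:proofs}

For a set of outputs $R$, write $m(g) = \Pr(\M(g) \in R)$, so that $\Pr_\theta(\M(G) \in R \mid s) = \E_\theta[m(G) \mid s]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\phantomsection\label{pf:main}
For each $R$ and each edge $a$, put $d(g) = m(g) - e^\eps m(g^a)$. Let $\Pr_\theta \in \Theta_{ind}$, and let $s$ be a secret about $a$. Conditioning on the state of $a$ does not affect the other edges, so $G$ given $\lnot s$ is distributed as $G^a$ given $s$. Hence
\begin{equation}
\label{eq:identity}
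\Pr_\theta(\M(G) \in R \mid s) - e^\eps\, \Pr_\theta(\M(G) \in R \mid \lnot s) = \E_\theta[d(G) \mid s].
\end{equation}
Pufferfish privacy says that all these averages of $d$ are at most $0$, and edge DP says that all values of $d$ are at most $0$. The two are equivalent because each value $d(g)$ is itself such an average: take $G$ uniform on $\{g, g^a\}$, whose edges are independent since only one is random, and take $s$ to be the secret about $a$ that $g$ satisfies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
\phantomsection\label{pf:dep}
Multiply Eq.~\ref{eq:alpha} by $m(g) \le e^\eps m(g^a)$ and sum over $g$. Since $g \mapsto g^a$ permutes $\G_n$, the result is $\E_\theta[m(G) \mid s] \le e^{\eps+\alpha}\, \E_\theta[m(G) \mid \lnot s]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ergm}]
\phantomsection\label{pf:ergm}
Fix $\theta$ and $a$, and drop them from $\lambda$ and $\ell$. By the definition of conditional probability,
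\[
\frac{\Pr_\theta(G = g \cup a \mid \sigma_a)}{\Pr_\theta(G = g \setminus a \mid \lnot\sigma_a)} = e^{\lambda(g) - \ell}.
\]
So Eq.~\ref{eq:alpha} holds with the stated $\alpha$, and Lemma~\ref{lem:dep} applies. The numerator and denominator each sum to one over the graphs $g$ that omit $a$, so their ratio cannot be always above one or always below one. Thus $\min \lambda \le \ell \le \max \lambda$, and $|\lambda(g) - \ell| \le \max\lambda - \min\lambda \le 2\max|\lambda|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
\phantomsection\label{pf:exact}
($\impliedby$) By (i), Eq.~\ref{eq:identity} holds for all $\Pr_\theta \in \Theta$. If $s$ is the secret about $a$ that $g$ satisfies, independence gives $\Pr_\theta(G = g \mid s) = \Pr_\theta(G \in \{g, g^a\})$. By (ii), each value $d(g)$ is therefore a limit of the averages in Eq.~\ref{eq:identity}, and the equivalence follows as before.

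($\implies$) For a positive function $w$ on $\G_n$, let $\M_w(g)$ output $1$ with probability $c\,w(g)$ and $0$ otherwise, where $c = (1 - e^{-\eps})/\max w$. The output $0$ has probability in $[e^{-\eps}, 1]$ on every input, so it violates neither definition. Only $R = \{1\}$, for which $m = cw$, needs to be checked.

Suppose that (i) fails. If every edge is independent of the collection of all the others, then the distribution factorizes. So under some $\Pr_\theta \in \Theta$, some $\sigma_a$ is not independent of $G \setminus a$. Then $0 < \Pr_\theta(\sigma_a) < 1$, and some graph $h$ has
\[
q_1 := \Pr_\theta(G \setminus a = h \mid \sigma_a) > \Pr_\theta(G \setminus a = h \mid \lnot\sigma_a) =: q_0 .
\]
Let $w(g) = \exp(\eps 1_{a \in g} + \eps 1_{g \setminus a = h})$. A flip changes at most one of the two indicators, so $\M_w$ is $\eps$--edge DP. It is not $\eps$--Pufferfish$(\Theta)$, because
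\[
\frac{\E_\theta[w(G) \mid \sigma_a]}{\E_\theta[w(G) \mid \lnot\sigma_a]}
= e^\eps\, \frac{1 + (e^\eps - 1) q_1}{1 + (e^\eps - 1) q_0} > e^\eps .
\]

Suppose instead that (i) holds and that, for some $g$ and $a$, the supremum in (ii) is $1 - \eta$ with $\eta > 0$. For $t \in (\eps/2, \eps]$, set $w(g) = e^t$, $w(g^a) = e^{-t}$, and $w = 1$ elsewhere. Since $e^{2t} > e^\eps$, the mechanism $\M_w$ is not $\eps$--edge DP.

Flipping an edge other than $a$ changes $w$ by a factor of at most $e^t \le e^\eps$, so Eq.~\ref{eq:identity} gives the Pufferfish inequalities for those edges. For the edge $a$, we have $d(g) = c(e^t - e^{\eps - t}) > 0$, $d(g^a) < 0$, and $d = -c(e^\eps - 1)$ outside $\{g, g^a\}$. Given either secret $s$ about $a$, independence shows that $G$ lies outside $\{g, g^a\}$ with probability at least $\eta$. Hence, uniformly over $\Theta$,
\[
\E_\theta[d(G) \mid s] \le c \big( e^t - e^{\eps - t} - \eta(e^\eps - 1) \big).
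\]
The right side is negative for $t$ close enough to $\eps/2$. For such $t$, the mechanism $\M_w$ is $\eps$--Pufferfish$(\Theta)$ but not $\eps$--edge DP.
\end{proof}

\end{document}
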